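\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{enumerate,amssymb,amsmath}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\indic}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{atheorem}{Theorem}
\newtheorem{alemma}{Lemma}
\newtheorem{acorollary}{Corollary}
\renewcommand{\theatheorem}{A.\arabic{atheorem}}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\renewcommand{\theacorollary}{A.\arabic{acorollary}}
\numberwithin{equation}{section}

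\begin{document}
\title[Generic identification of ex-ante returns]{Generic identification of ex-ante returns in a Roy model with random cost coefficients independent of outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a generalized Roy model in which individuals select on expected outcomes, their information set is unknown, and the cost of treatment has a random intercept and a random slope. The data are one cross section of outcome, treatment and a cost shifter with large support. We assume that the cost coefficients are independent of the expected outcomes, that outcome shocks are independent of the information set, and that exponential moments exist. Our results hold when the law of the expected outcomes is generic, in the sense that its moments avoid countably many algebraic hypersurfaces. With multiplicative shocks, the data identify the joint distribution of the two expected outcomes, the distribution of each shock, and the joint distribution of the cost coefficients. Only the copula of the shocks remains free. With additive shocks, they identify the distributions of ex-ante returns and of the cost coefficients. No factor structure, auxiliary measurement, panel or benefit shifter is used.
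\end{abstract}

\maketitle

\section{Introduction}
People who decide whether to take a treatment, such as attending college, weigh what they expect to gain against what it would cost them. The econometrician sees neither quantity. Observed outcomes mix what individuals knew with shocks they did not foresee, and observed choices mix expected gains with costs. These three components must be separated in order to say how much of the dispersion in outcomes is risk, or how many people decline a treatment from which they expect to gain.

Gautier and Hoderlein (2011) (GH henceforth) pose this problem in a generalized Roy model with uncertainty and random cost coefficients. They show that instruments with large support identify the joint law of each potential outcome and the normalized coefficients of the selection equation. To go from there to the distribution of ex-ante returns, they assume that the cost coefficients are functions of the covariates and of the ratios of the slopes. With one instrument, this leaves no unobserved heterogeneity in costs.

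Other approaches also restrict costs or call for more data. Heckman and Honor\'e (1990) treat the model without costs or uncertainty. In Bayer, Khan and Timmins (2011) and D'Haultf\oe uille and Maurel (2013), the nonpecuniary component is not random given observables. Fox and Gandhi (2011) use random coefficients with discrete support. Eisenhauer, Heckman and Vytlacil (2015) obtain average costs and surpluses from shifters of both benefits and costs. Carneiro, Hansen and Heckman (2003) and Cunha, Heckman and Navarro (2005) separate heterogeneity from uncertainty with a factor model and several measurements or periods. M\'eango and Girsberger (2025) use elicited choice probabilities.

We show that, for almost every law of the expected outcomes in a sense made precise below, one outcome and one cost shifter with large support are enough. We require the cost coefficients to be independent of the expected outcomes, the shocks to be independent of the information set, and exponential moments to exist. The dependence between the two expected outcomes, between the two shocks, and between the two cost coefficients is not modeled. When shocks are multiplicative, everything is identified except the copula of the shocks, about which the data say nothing. When they are additive, the distributions of ex-ante returns and of costs are identified. Each identified moment is a rational function of finitely many observable moments. This last property is lost if the relative weight of the two outcomes in the decision is also random.

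The results are in the tradition of Reiers\o l (1950), Kotlarski (1967) and Schennach and Hu (2013), where independence identifies the law of a latent variable. Recovering random coefficients through their moments goes back to Beran and Hall (1992). Generic identification by algebraic arguments is familiar in finite dimensional models (Allman, Matias and Rhodes (2009)). The new ingredient is Theorem \ref{thm:rigid}, which shows that an infinite nonlinear system of moment equations has only one solution.

\section{The Theoretical Framework}
We write $F_W$ for the distribution of a random vector $W$ and $\perp$ for independence. The potential outcomes are $Y_0$ and $Y_1$, their difference is $\Delta=Y_1-Y_0$, and $D$ is the treatment indicator. Every statement can be read conditionally on covariates, which we omit. The instrument $Z$ is scalar until Appendix 1, which allows for several instruments and nonmonotone selection.

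\subsection{The model}
Let the sigma-field $\I$ describe what the individual knows, apart from $Z$, when she chooses. The expected outcomes are $M_d=\E[Y_d|\I]$ for $d=0,1$. We observe $(Y,D,Z)$, where
\begin{align}
Y&=Y_0+\Delta D,\label{m1}\\
D&=\indic\{M_1-\kappa M_0-\Gamma_0-\Gamma_1Z>0\}.\label{m2}
\end{align}
The coefficients $(\Gamma_0,\Gamma_1)$ are $\I$-measurable, $\Gamma_1>0$ a.s., and $\kappa>0$ is an unknown constant.

The case $\kappa=1$ is Example RCR of GH. Other values let costs depend on expected outcomes. If the cost includes a term $\alpha_0M_0+\alpha_1M_1$ with $\alpha_0>-1$ and $\alpha_1<1$, division by $1-\alpha_1$ gives \eqref{m2}, with costs and returns measured on the new scale.

We call $G=M_1-\kappa M_0$ the index. It equals the ex-ante gain $\E[\Delta|\I]$ when $\kappa=1$. The ex-ante and ex-post returns are
$$\mathrm{EAR}=G-\Gamma_0-\Gamma_1Z,\qquad \mathrm{EPR}=\mathrm{EAR}+\Delta-\E[\Delta|\I].$$
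With $A=-\Gamma_0/\Gamma_1$ and $B=1/\Gamma_1$, the selection equation becomes
\begin{equation}\label{eq:V}
D=\indic\{V>Z\},\qquad V=A+BG.
\end{equation}

\subsection{Allowing for random costs}
Take $\kappa=1$. The conditional average effect of GH is $\E[\Delta|V]=\E[G|V]$. Their assumption (U2) makes $A$ and $B$ constant, so that this effect equals $G$. When costs are random, it is only a smoothed version of $G$.

If $B=1$ and $A\perp G$, one can argue as in Kotlarski (1967) and Schennach (2004), because near $s=0$
$$\frac{\E[Y_1e^{isV}]-\E[Y_0e^{isV}]}{\E[e^{isV}]}=\frac{\E[Ge^{isG}]}{\E[e^{isG}]}.$$
This fails once people differ in their sensitivity to the instrument. Equation \eqref{eq:V} is then a random coefficients regression whose regressor is never observed. Uncertainty adds a second difficulty. When $(A,B)\perp(M_0,M_1)$, we have
$$\Cov(Y_0,V)+\Cov(Y_1,V)=\E[B]\,\{\Var(M_1)-\Var(M_0)\}.$$
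Under perfect foresight and unequal variances this gives $\E[B]$. With an unknown information set, it does not.

\subsection{Main Assumptions}
\begin{ass}\label{ass:main}
\begin{enumerate}[\textup{(}{R}1\textup{)}]
\item $Z\perp(Y_0,Y_1,\I)$, and the support of $Z$ is an interval whose interior contains $V$ a.s.;
\item $(\Gamma_0,\Gamma_1)\perp(M_0,M_1)$;
\item the shocks have one of the following two forms, and the researcher knows which:

\noindent\emph{multiplicative}: $Y_d=M_d\xi_d$, where $\xi_d\ge0$, $\E[\xi_d]=1$ and $(\xi_0,\xi_1)\perp\I$;

\noindent\emph{additive}: $Y_d=M_d+\xi_d$, where $\E[\xi_d]=0$ and $(\xi_0,\xi_1)\perp\I$;
\item $M_0,M_1,\xi_0,\xi_1,A,B$ have finite moments of all orders.
\end{enumerate}
\end{ass}

(R1) combines exogeneity with a large support condition of the kind used by GH. (R2) replaces their restriction on costs. (R3) says that people may have any amount of private information about the scale, or the location, of their outcomes, but none about the remaining risk. The multiplicative form corresponds to additive shocks to log earnings with selection on expected earnings. Both forms include perfect foresight.

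A \emph{structure} is a specification of \eqref{m1}-\eqref{m2} that satisfies Assumption \ref{ass:main}. A parameter is \emph{identified} if it takes its true value in every structure which generates the true $F_{Y,D,Z}$. The starting point is the following standard fact, which also underlies Theorem 3.1 of GH.

\begin{lemma}\label{lem:first}
Two structures with the same $F_Z$ generate the same $F_{Y,D,Z}$ if and only if they have the same $F_{Y_0,V}$ and $F_{Y_1,V}$.
\end{lemma}

We may therefore call the numbers $m_{d,i,j}=\E[Y_d^iV^j]$ the \emph{observable moments}. We write $m$ for their collection.

\begin{definition}
A law on $\mathbb{R}^2$ with finite moments is \emph{generic} if its moments of positive order satisfy no nonzero polynomial equation with rational coefficients.
\end{definition}

\begin{ass}\label{ass:gen}
In the true structure,
\begin{enumerate}[\textup{(}{G}1\textup{)}]
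\item the law of $(\kappa M_0,M_1)$ is generic;
\item each variable in (R4) has a moment generating function that is finite near $0$.
\end{enumerate}
\end{ass}

Competing structures need not satisfy Assumption \ref{ass:gen}. (G2) serves only to pass from moments to distributions. (G1) does not restrict the laws of costs and shocks, which may be degenerate. It excludes countably many algebraic hypersurfaces in the space of moments, and these are negligible in the following two senses.

\begin{proposition}\label{prop:gen}
Let $P_0$ be a law on $\mathbb{R}^2$ with finite moments.
\begin{enumerate}[\textup{(}i\textup{)}]
\item Let $\phi_1,\phi_2,\dots$ satisfy $\int\phi_k\,dP_0=0$ and $\sum_k\sup|\phi_k|<1$. Suppose that no nonconstant polynomial is orthogonal in $L^2(P_0)$ to all of them. If $\zeta_1,\zeta_2,\dots$ are independent and uniform on $[-1,1]$, then $(1+\sum_k\zeta_k\phi_k)P_0$ is generic with probability one.
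\item If $P_1$ is generic, so is $(1-t)P_0+tP_1$ for all but countably many $t\in[0,1]$.
\end{enumerate}
\end{proposition}

For example, $P_0$ can be uniform on a square and the $\phi_k$ small multiples of cosines, so generic laws can have smooth densities. Normal laws, and laws with independent coordinates, are not generic. Section \ref{sec:scope} discusses some nongeneric cases.

\section{Parameters Based on Ex-ante Outcomes}
\subsection{Separating Heterogeneity, Uncertainty and Costs}
The next two theorems are our main results.

\begin{theorem}\label{thm:mult}
Under Assumptions \ref{ass:main} and \ref{ass:gen} with multiplicative shocks, $\kappa$, $F_{M_0,M_1}$, $F_{\Gamma_0,\Gamma_1}$, $F_{\xi_0}$ and $F_{\xi_1}$ are identified.
\end{theorem}

Thus the data reveal the distribution of the ex-ante gain $M_1-M_0$ and the share $\Var(M_d)/\Var(Y_d)$ of the variance in each state that individuals foresee. In particular, they reveal whether individuals have perfect foresight.

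\begin{theorem}\label{thm:add}
Under Assumptions \ref{ass:main} and \ref{ass:gen} with additive shocks, $\kappa$, $F_{\Gamma_0,\Gamma_1}$, $F_{Y_0,G}$ and $F_{Y_1,G}$ are identified.
\end{theorem}

In each theorem the listed objects determine $F_{Y_0,V}$ and $F_{Y_1,V}$. By Lemma \ref{lem:first}, they exhaust the content of the data. The second list is shorter for a simple reason. When $\kappa=1$, an independent term added to both outcomes does not affect choices, so the data cannot tell whether individuals know it.

In both cases $(Y_d,G)$, $(\Gamma_0,\Gamma_1)$ and $Z$ are mutually independent. This gives the following consequence.

\begin{corollary}
Under Assumptions \ref{ass:main} and \ref{ass:gen}, $F_{Y_d,G,\Gamma_0,\Gamma_1,Z}$ is identified for $d=0,1$, and hence so is $F_{\mathrm{EAR},Z}$.
\end{corollary}

One can then evaluate policies which are not changes in the distribution of the instrument. A tax that multiplies $G$ by a constant is an example.

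The source of identification is that each cross moment can be computed twice. Suppose that $\kappa$ and the moments of the costs and shocks were known. Then $\E[M_0^iM_1^j]$ could be obtained from $F_{Y_0,V}$ by writing $M_1=\kappa M_0+G$. It could also be obtained from $F_{Y_1,V}$ by writing $\kappa M_0=M_1-G$. For $i,j\le n$, agreement of the two answers gives about $n^2$ equations. They involve $\kappa$, only $n(n+3)/2$ moments of $(A,B)$, and fewer than $4n$ moments of the shocks. This count is not a proof, since the equations are nonlinear and could be redundant. Appendix 2 supplies the proof.

\subsection{Formulas Involving Finitely Many Moments}
Condition (G1) cannot be checked from finitely many moments. For any given parameter, it can be replaced by an open condition on the observable moments.

\begin{theorem}\label{thm:rat}
Fix a structure that satisfies (G1). Let $\tau$ be $\kappa$ or a moment of one of the distributions listed in Theorem \ref{thm:mult} or \ref{thm:add}, according to the form of the shocks. There are polynomials $P$ and $Q$ with integer coefficients, in finitely many observable moments, such that $Q(m)\ne0$ at this structure and
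$$Q(m)\,\tau=P(m)$$
in every structure, generic or not.
\end{theorem}

Hence $\tau$ is identified, and is a smooth function of $m$, wherever $Q(m)\ne0$.

\begin{corollary}\label{cor:est}
Suppose that $V$ lies in a known compact interval, and that $Z$ has a known density $f$ which is bounded away from $0$ on a neighborhood of this interval. Let $\chi$ be a $C^1$ function that equals $1$ on the interval and has compact support in the neighborhood, and let $\chi_j(z)=z^j\chi(z)$. Then
\begin{equation}\label{eq:est}
m_{d,i,j}=(2d-1)\,\E\left[\indic\{D=d\}\,Y^i\chi_j'(Z)/f(Z)\right].
\end{equation}
Let $\widehat m$ be the corresponding averages in an i.i.d.\ sample of size $n$. In every structure with $Q(m)\ne0$, the estimator $P(\widehat m)/Q(\widehat m)$ of $\tau$ is $\sqrt n$-consistent and asymptotically normal.
\end{corollary}

Weighting by the inverse density of the instrument is the device of Lewbel (2007). Our proof gives the existence of $P$ and $Q$ but no closed form, and they may involve moments of high order. We do not claim that this estimator behaves well in samples of usual size.

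\subsection{The Role of the Assumptions}\label{sec:scope}
Some restriction such as (R2) is needed. Without it, any data can be explained by perfect foresight with $\kappa=\Gamma_1=1$ and $\Gamma_0=\Delta-V$.

Some restriction such as (G1) is also needed. If $\kappa=1$ and $M_0=M_1$, choices are unrelated to outcomes and say nothing about what individuals know. Part (i) below is a less degenerate exception. Part (ii) shows that (G1) is not necessary, and gives an explicit condition for a familiar nongeneric family.

\begin{proposition}\label{prop:ex}
Let the shocks be additive and let $\kappa=1$ be known.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $(M_0,M_1)$ is normal with nonsingular covariance, and $\xi_0$ and $\xi_1$ are normal with positive variances, then $\Var(G)$ is not identified.
\item Suppose that, in the true structure, $M_0-\alpha G\perp G$ for some $\alpha\ne-1/2$ and $\psi(\theta)=\log\E[e^{\theta G}]$ is finite near $0$. If $\psi''$ is not a polynomial of degree at most two in $\psi'$, then $F_G$ is identified.
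\end{enumerate}
\end{proposition}

By Morris (1982), the nondegenerate laws excluded in (ii) are, up to affine maps, the normal, Poisson, gamma, binomial, negative binomial and generalized hyperbolic secant laws.

Finally, the selection equation cannot carry a third unrestricted random coefficient if Theorem \ref{thm:rat} is to hold.

\begin{proposition}\label{prop:three}
Enlarge the model by letting $\kappa>0$ be random and $\I$-measurable, with $(A,B,\kappa B)$ independent of $(M_0,M_1)$ and having finite moments. Take a structure in which both vectors have densities. For every $N$, there is another structure of the enlarged model with the same $m_{d,i,j}$ for $i+j\le N$ and a different value of $\Var(M_1-M_0)$.
\end{proposition}

This rules out formulas in finitely many moments. It does not settle whether the whole distribution of the data identifies the enlarged model.

\section{Parameters Based on Ex-post Outcomes}
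\subsection{The Sharp Identified Set With Multiplicative Shocks}
GH bound $F_{Y_0,Y_1}$ by conditioning on the first-stage unobservables. Under our assumptions one can condition on the expected outcomes themselves.

\begin{theorem}\label{thm:post}
Under the assumptions of Theorem \ref{thm:mult}, the identified set for $F_{Y_0,Y_1,M_0,M_1,\Gamma_0,\Gamma_1}$ consists exactly of the laws of
$$(M_0\tilde\xi_0,\ M_1\tilde\xi_1,\ M_0,\ M_1,\ \Gamma_0,\ \Gamma_1),$$
where $(\tilde\xi_0,\tilde\xi_1)$ is independent of $(M_0,M_1,\Gamma_0,\Gamma_1)$ and has marginals $F_{\xi_0}$ and $F_{\xi_1}$. In particular, $F_{Y_0,Y_1}$ is identified if and only if $\xi_0$ or $\xi_1$ is degenerate.
\end{theorem}

By Theorem \ref{thm:mult}, the data tell whether the last condition holds. When $M_0$ and $M_1$ are positive, the countermonotone and comonotone couplings give the sharp bounds
\begin{align*}
F_{Y_0,Y_1}(y_0,y_1)&\ge\E\left[\max\{F_{\xi_0}(y_0/M_0)+F_{\xi_1}(y_1/M_1)-1,0\}\right],\\
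F_{Y_0,Y_1}(y_0,y_1)&\le\E\left[\min\{F_{\xi_0}(y_0/M_0),F_{\xi_1}(y_1/M_1)\}\right].
\end{align*}

\subsection{Point Identification With Additive Shocks}
\begin{theorem}\label{thm:postadd}
Under the assumptions of Theorem \ref{thm:add}, restrict attention to structures in which either $\xi_0=0$, or $\kappa=1$ and $\xi_0\perp\xi_1-\xi_0$. Then $F_{Y_0,Y_1,\mathrm{EAR},\mathrm{EPR},Z}$ is identified.
\end{theorem}

Theorem 4.3 of GH has a similar conclusion. It uses their assumption (U2), together with independence of $Y_0$ from $Y_1$ or from $\Delta$ given the first-stage unobservables. Neither is imposed here. On the other hand, they do not need (R3) or (G1).

\section*{Appendix 1: Modifications When There Are Several Instruments}
Let $Z=(Z_1,\dots,Z_L)$ be independent of $(Y_0,Y_1,\I)$, and replace \eqref{m2} by
$$D=\indic\Big\{G-\Gamma_0-\sum_{l=1}^L\Gamma_lZ_l>0\Big\}.$$
The coefficients are $\I$-measurable and only $\Gamma_1$ has a known sign, so the other instruments may have both compliers and defiers. Impose (R4) and (G2) on $1/\Gamma_1$ and on all the ratios $\Gamma_l/\Gamma_1$.

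Suppose first that $(\Gamma_0,\dots,\Gamma_L)\perp(M_0,M_1)$. Given $(Z_2,\dots,Z_L)=z$, we are in the model of the text with $A(z)=-(\Gamma_0+\sum_{l\ge2}\Gamma_lz_l)/\Gamma_1$. If the support condition in (R1) holds conditionally for a.e.\ $z$, Theorems \ref{thm:mult} and \ref{thm:add} apply, even when the other instruments are discrete. The identified moments $\E[A(z)^iB^j]$ are polynomials in $z$. If the support of $(Z_2,\dots,Z_L)$ has an interior point, their coefficients are identified, and so is $F_{\Gamma_0,\dots,\Gamma_L}$.

Additional instruments can also be used to weaken (R2). Let $\overline\Gamma=(\Gamma_l/\Gamma_1)_{l\ge2}$ and $V=(G-\Gamma_0)/\Gamma_1$. Theorem 3.1 of GH shows that $F_{Y_d,V,\overline\Gamma}$ is identified for $d=0,1$ when $Z$ is exogenous and has support $\mathbb{R}^L$. Our proofs use the data only through the laws of $(Y_d,V)$. They therefore apply given $\overline\Gamma$, provided that (R2) and (G1) hold given $\overline\Gamma$. Assumption (U2) of GH is the special case of this conditional (R2) in which $(\Gamma_0,\Gamma_1)$ is degenerate given $\overline\Gamma$.

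\section*{Appendix 2: The Moment Equations}
We work over $\C$, which is needed for Theorem \ref{thm:rat}. Let $\mathcal T$ be the group of linear operators on $\C[x]$ that fix $1$ and preserve the degree of every polynomial. It has the following subgroups:
\begin{itemize}
\item $\mathcal D$, the operators with $Ux^n=u_nx^n$ for all $n$, and $\mathcal D_1$, those among them with $u_1=1$;
\item $\mathcal L$, the operators $\Lambda=1+\sum_{k\ge2}\lambda_k(d/dx)^k$;
\item $\mathcal U$, the operators $(Uh)(x)=(\Lambda h)(\rho x)$ with $\Lambda\in\mathcal L$ and $\rho\ne0$.
\end{itemize}
Set $\mathcal G=\mathcal D\times\mathcal D_1\times\mathcal T$ in the multiplicative case and $\mathcal G=\mathcal U\times\mathcal L\times\mathcal T$ in the additive case. For $\gamma=(U_0,U_1,T)\in\mathcal G$, define $\rho(\gamma)$ by $U_0x=\rho(\gamma)x$.

In $\C[y_0,y_1]$, let $g=y_1-y_0$ and $\partial=\partial_{y_0}+\partial_{y_1}$. For each $d$, the products $y_d^ig^j$ form a basis. For $U,S\in\mathcal T$ we can thus define a linear operator $(U\otimes S)_d$ by
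$$(U\otimes S)_d\,[h(y_d)p(g)]=(Uh)(y_d)\,(Sp)(g).$$
Since $\partial g=0$ and $\partial y_d=1$, we have for $\Lambda\in\mathcal L$
\begin{equation}\label{eq:comm}\tag{A.1}
(\Lambda\otimes\Id)_0=(\Lambda\otimes\Id)_1=1+\sum_{k\ge2}\lambda_k\partial^k.
\end{equation}

A \emph{functional} is a linear map $\mu:\C[y_0,y_1]\to\C$ with $\mu(1)=1$. Its moments are $\mu_{ij}=\mu(y_0^iy_1^j)$. It is generic if those with $i+j\ge1$ are algebraically independent over $\mathbb Q$. Define two bilinear forms $m^\mu_d(h,p)=\mu(h(y_d)p(g))$. The group $\mathcal G$ acts on the right on pairs of bilinear forms by $(m\cdot\gamma)_d(h,p)=m_d(U_dh,Tp)$.

To a structure we attach
$$\mu(q)=\E[q(\kappa M_0,M_1)],\qquad (Tp)(x)=\E[p(A+Bx)].$$
In the multiplicative case we set $(U_0h)(x)=\E[h(x\xi_0/\kappa)]$ and $(U_1h)(x)=\E[h(x\xi_1)]$. In the additive case we set $(U_0h)(x)=\E[h(x/\kappa+\xi_0)]$ and $(U_1h)(x)=\E[h(x+\xi_1)]$. By (R3) and $\E[B^n]>0$, the triple $\gamma=(U_0,U_1,T)$ belongs to $\mathcal G$, and $\rho(\gamma)=1/\kappa$. By (R2) and (R3),
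\begin{equation}\label{eq:obs}\tag{A.2}
\E[h(Y_d)p(V)]=(m^\mu\cdot\gamma)_d(h,p).
\end{equation}

\begin{atheorem}\label{thm:rigid}
Let $\mu$ be generic and $S\in\mathcal T$. Suppose that either
\begin{enumerate}[\textup{(}a\textup{)}]
\item $U_0\in\mathcal D$ and $U_1\in\mathcal D_1$, or
\item $U_0\in\mathcal U$ and $U_1=\Id$.
\end{enumerate}
If $\mu\circ(U_0\otimes S)_0=\mu\circ(U_1\otimes S)_1$, then $U_0=U_1=S=\Id$.
\end{atheorem}

\begin{acorollary}\label{cor:rigid}
Let $\mu$ be generic, let $\mu'$ be any functional, and let $\gamma,\gamma'\in\mathcal G$ satisfy $m^\mu\cdot\gamma=m^{\mu'}\cdot\gamma'$. In the multiplicative case, $\gamma=\gamma'$ and $\mu=\mu'$. In the additive case, $T=T'$ and $\rho(\gamma)=\rho(\gamma')$.
\end{acorollary}

\section*{Appendix 3: Proofs}
We begin with Theorem \ref{thm:rigid}. The idea is that any solution is determined by finitely many numbers and the moments of $\mu$. Finitely many numbers can account for only finitely many coincidences among generic moments. The remaining equations must therefore hold for formal reasons, and this forces the solution to be trivial.

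For a subfield $\K$ of $\C$, let $\K_n$ be the field generated by $\K$ and the moments of $\mu$ of order at most $n$. Degrees are total degrees, and $\deg0=-\infty$.

\begin{alemma}\label{lem:trans}
Let $\mu$ be generic and let $\K$ be finitely generated over $\mathbb Q$. Suppose that $n_N\to\infty$, $q_N\in\K_{n_N}[y_0,y_1]$ and $\mu(q_N)=0$ for all large $N$. Then $\deg q_N\le n_N$ for all large $N$.
\end{alemma}

\noindent{\bf Proof.}
Let $\K$ have $e$ generators. If the conclusion fails, there are $e+1$ indices $N$ for which the intervals $(n_N,\deg q_N]$ are nonempty and disjoint. For each of them, select a monomial of $q_N$ of highest degree. The equation $\mu(q_N)=0$ places the corresponding moment in the field generated by $\K$ and the other moments of order at most $\deg q_N$. Going through the intervals in increasing order, we can remove all $e+1$ selected moments from the list of generators of $\K_n$, where $n$ is the largest of the degrees. If $\ell$ is the number of moments of order $1$ to $n$, then $\K_n$ is generated by $e+\ell-(e+1)=\ell-1$ elements. This is impossible, because it contains $\ell$ algebraically independent elements.\hfill$\square$\vspace{0.3cm}

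In the setting of Theorem \ref{thm:rigid}, put $R=(U_0\otimes S)_0-(U_1\otimes S)_1$, so that $\mu\circ R=0$. Put also $s_k=Sx^k$ and $r(k)=k+\lceil k/2\rceil$. Expanding $y_1^j=(y_0+g)^j$ for the first operator and $y_0^i=(y_1-g)^i$ for the second gives, with $N=i+j$,
\begin{equation}\label{eq:R}\tag{A.3}
\begin{split}
R(g^ay_0^iy_1^j)={}&\sum_{n=0}^j\binom jn(U_0x^{N-n})(y_0)\,s_{a+n}(g)\\
&-\sum_{n=0}^i\binom in(-1)^n(U_1x^{N-n})(y_1)\,s_{a+n}(g).
\end{split}
\end{equation}

\begin{alemma}\label{lem:rows}
Let $k\ge2$. Suppose that a field $\mathbb L\subseteq\C$ contains the moments of order at most $r(k)$, the coefficients of $U_0x^n$ and $U_1x^n$ for $n\le r(k)$, and those of $s_1,\dots,s_{k-1}$. Then $s_k\in\mathbb L[x]$.
\end{alemma}

\noindent{\bf Proof.}
Apply $\mu$ to \eqref{eq:R} with $a=0$, $j=k$ and $0\le i\le\lceil k/2\rceil$. Because $i<k$, only one term involves $s_k$, and we obtain $\mu((U_0x^i)(y_0)s_k(g))\in\mathbb L$. Taking $i=k$ and $0\le j\le\lfloor k/2\rfloor$ gives in the same way $\mu((U_1x^j)(y_1)s_k(g))\in\mathbb L$. Since $U_0$ and $U_1$ are triangular and invertible, $\mu(h\,s_k(g))\in\mathbb L$ for each of the $k+1$ polynomials
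$$h\in\{1,\ y_0,\dots,y_0^{\lceil k/2\rceil},\ y_1,\dots,y_1^{\lfloor k/2\rfloor}\}.$$
This is a linear system for the coefficients of $s_k$. Its matrix $(\mu(hg^n))_{h,\,0\le n\le k}$ has entries in $\mathbb L$, and it remains to show that it is invertible.

The determinant is a polynomial with integer coefficients in the moments. At the uniform law on points $z_0,\dots,z_k\in\mathbb R^2$, it equals $(k+1)^{-k-1}\det(h(z_t))\det(g(z_t)^n)$. Both determinants are nonzero polynomials in the points, since both families of functions are linearly independent. The determinant of the system is thus a nonzero polynomial in the moments, and it does not vanish at the generic $\mu$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:rigid}.}
Let $w_N=y_0^{\lfloor N/2\rfloor}y_1^{\lceil N/2\rceil}$, and let $u_{d,n}\ne0$ be the leading coefficient of $U_dx^n$. In both cases, $U_dx^n$ has no term in $x^{n-1}$.\vspace{0.2cm}

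\noindent\emph{Step 1: finitely many numbers determine the solution.}
Let $\K$ be generated by the coefficients of $s_1$ and of $U_dx^n$ for $d=0,1$ and $n\le11$. We show that
\begin{equation}\label{eq:field}\tag{A.4}
U_dx^N\in\K_{N+1}[x]\ \text{ for all }N,\qquad s_k\in\K_{r(k)+1}[x]\ \text{ for all }k.
\end{equation}
Let $N\ge12$ and assume the first statement for all smaller exponents. By Lemma \ref{lem:rows} and induction on $k$, the second statement holds whenever $r(k)<N$. This covers all $k\le\lceil N/2\rceil+1$, for which $r(k)\le(3N+11)/4<N$. Consider \eqref{eq:R} for $w_N$ and for $gw_N$. The terms with $n\ge1$ have coefficients in $\K_N$ and degree at most $N+1$. Since $s_0=1$ and $s_1\in\K[x]$ has degree one, it follows that
\begin{equation}\label{eq:two}\tag{A.5}
\mu\big((U_0x^N)(y_0)\,g^a\big)-\mu\big((U_1x^N)(y_1)\,g^a\big)\in\K_{N+1},\qquad a=0,1.
\end{equation}
In case (a), this is a linear system for $(u_{0,N},u_{1,N})$ over $\K_{N+1}$. Up to sign, its determinant is
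$$\mu_{N,0}(\mu_{0,N+1}-\mu_{1,N})-\mu_{0,N}(\mu_{N,1}-\mu_{N+1,0}),$$
which is not zero because $\mu$ is generic. In case (b), the constant term of $U_0x^n$ is $n!\lambda_n$ for $n\ge2$, so $\rho,\lambda_2,\dots,\lambda_{N-1}\in\K_N$. All coefficients of $U_0x^N$ other than the constant term therefore lie in $\K_N$, and \eqref{eq:two} with $a=0$ puts that term in $\K_{N+1}$. This proves the first statement in \eqref{eq:field}. The second follows from Lemma \ref{lem:rows}.\vspace{0.2cm}

\noindent\emph{Step 2: the leading coefficients are eventually geometric.}
Fix $a\ge0$. The polynomial $R(g^aw_N)$ involves $U_dx^n$ only for $n\le N$, and $s_k$ only for $k\le a+\lceil N/2\rceil$. By \eqref{eq:field}, its coefficients lie in $\K_{N+1}$ for large $N$. Lemma \ref{lem:trans} gives
\begin{equation}\label{eq:deg}\tag{A.6}
\deg R(g^aw_N)\le N+1\quad\text{for all large }N.
\end{equation}
Write $R(g^aw_N)$ as a polynomial in $y_0$ whose coefficients are polynomials in $g$. By \eqref{eq:R}, the coefficient of $y_0^N$ is $(u_{0,N}-u_{1,N})s_a(g)$. By \eqref{eq:deg}, its degree is at most one. Taking $a=2$ shows that $u_{0,N}=u_{1,N}=:u_N$ for large $N$. For large $N$, the coefficient of $y_0^{N-1}$ is then
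\begin{equation}\label{eq:next}\tag{A.7}
N\{u_{N-1}s_{a+1}(g)-u_N\,g\,s_a(g)\},
\end{equation}
and its degree is at most two. Taking $a=2$ again shows that $u_N/u_{N-1}$ equals the ratio $c\ne0$ of the leading coefficients of $s_3$ and $s_2$. Hence $u_N=Cc^N$ for some $C\ne0$ and all large $N$.\vspace{0.2cm}

\noindent\emph{Step 3: case (b) reduces to case (a).}
In case (b), $u_{0,N}=\rho^N$ and $u_{1,N}=1$, so Step 2 gives $\rho=1$ and $u_N=1$. By \eqref{eq:next}, $\deg(s_{a+1}-xs_a)\le2$ for every $a\ge0$. Induction on $n$ yields $\deg(s_{a+n}-x^ns_a)\le n+1$. Replacing $s_{a+n}(g)$ by $g^ns_a(g)$ in \eqref{eq:R} thus changes it by a polynomial of degree at most $N+1$. With \eqref{eq:comm}, we obtain
$$R(g^aw_N)=s_a(g)\sum_{k\ge2}\lambda_k\partial^kw_N+(\text{terms of degree at most }N+1).$$
Suppose that some $\lambda_k$ is not zero, and take the least such $k$. For $N\ge k$, the polynomial $\partial^kw_N$ is homogeneous of degree $N-k$ and positive at $(1,1)$. With $a=k+2$, we get $\deg R(g^aw_N)=N+2$ for all $N\ge k$, which contradicts \eqref{eq:deg}. So $U_0=\Id$, and we are in case (a).\vspace{0.2cm}

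\noindent\emph{Step 4: conclusion in case (a).}
By Step 2, we can enlarge $\K$ to a finitely generated field that contains $c$ and every $u_{d,n}$. Lemma \ref{lem:rows} now gives $s_k\in\K_{r(k)}[x]$ for all $k$. For fixed $a$ and large $N$ we have $r(a+\lceil N/2\rceil)\le N-2$, so $R(g^aw_N)$ has coefficients in $\K_{N-2}$. By Lemma \ref{lem:trans}, its degree is at most $N-2$ for large $N$, and \eqref{eq:next} vanishes. Thus $s_{a+1}=cxs_a$ for all $a\ge0$, that is, $s_a=c^ax^a$.

It follows that $R(y_0^N)$ and $R(y_1^N)$ are homogeneous of degree $N$ with coefficients in $\K$. By Lemma \ref{lem:trans} with $n_N=N-1$, both are zero for large $N$. Now
$$R(y_0^N)=\sum_{n=0}^N\binom Nn(-1)^n\,(u_{0,N}-c^nu_{1,N-n})\,y_1^{N-n}g^n.$$
As $u_{0,N}=Cc^N$ for large $N$, we get $u_{1,k}=Cc^k$ for every $k\ge0$. Since $u_{1,0}=u_{1,1}=1$, we have $C=c=1$, so $U_1=S=\Id$. Finally,
$$R(y_1^N)=\sum_{n=0}^N\binom Nn(u_{0,N-n}-1)\,y_0^{N-n}g^n,$$
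and therefore $U_0=\Id$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Corollary \ref{cor:rigid}.}
Write $\gamma\gamma'^{-1}=(W_0,W_1,S)$. Then $m^{\mu'}=m^\mu\cdot(W_0,W_1,S)$, which means that
$$\mu'=\mu\circ(W_0\otimes S)_0=\mu\circ(W_1\otimes S)_1.$$
In the multiplicative case, Theorem \ref{thm:rigid}(a) gives the result. In the additive case, compose on the right with $(W_1^{-1}\otimes\Id)_d$, which does not depend on $d$ by \eqref{eq:comm}. This gives $\mu\circ(W_0W_1^{-1}\otimes S)_0=\mu\circ(\Id\otimes S)_1$. By Theorem \ref{thm:rigid}(b), $S=\Id$ and $W_0=W_1\in\mathcal L$. Hence $T=T'$ and $\rho(\gamma)=\rho(\gamma')$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Lemma \ref{lem:first}.}
By (R1), for every $y$ and $F_Z$-a.e.\ $z$,
\begin{align*}
\Prob(Y\le y,D=1|Z=z)&=\Prob(Y_1\le y,V>z),\\
\Prob(Y\le y,D=0|Z=z)&=\Prob(Y_0\le y,V\le z).
\end{align*}
This proves sufficiency. Conversely, suppose that two structures generate the same data. The right-hand sides agree on a dense subset of the support of $Z$, hence on its interior by right-continuity. This interior contains $V$ a.s., so the laws of $(Y_d,V)$ agree.\hfill$\square$\vspace{0.3cm}

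\noindent{\bf Proof of Proposition \ref{prop:gen}.}
There are countably many nonzero polynomials with rational coefficients, so it is enough to treat one of them. Say it involves the moments of order $1$ to $N$. In (i), the vectors $(\int y_0^iy_1^j\phi_k\,dP_0)_{1\le i+j\le N}$ span the whole space, for otherwise a nonconstant polynomial would be orthogonal to every $\phi_k$. Choose a basis among them and condition on the other $\zeta_k$. The vector of moments then has a density, so it avoids the zero set of the polynomial a.s. In (ii), the polynomial evaluated at the mixture is a polynomial in $t$ that does not vanish at $t=1$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorems \ref{thm:mult} and \ref{thm:add}.}
By Lemma \ref{lem:first} and \eqref{eq:obs}, a structure that generates the true data satisfies $m^{\mu'}\cdot\gamma'=m^\mu\cdot\gamma$. Corollary \ref{cor:rigid} gives $\kappa'=\kappa$ and $T'=T$. The coefficient of $x^j$ in $Tx^{i+j}$ is $\binom{i+j}j\E[A^iB^j]$, so the moments of $(A,B)$ are identified. So are
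$$\E[Y_d^iG^j]=\E[Y_d^i\,(T^{-1}x^j)(V)].$$
In the multiplicative case, $\mu$, $U_0$ and $U_1$ are identified as well, and
$$\E[M_0^iM_1^j]=\kappa^{-i}\mu_{ij},\qquad\E[\xi_0^n]=\kappa^nu_{0,n},\qquad\E[\xi_1^n]=u_{1,n}.$$
By (G2), each of the true laws in question has a moment generating function near the origin, and is therefore the only law with its moments. Finally, $(\Gamma_0,\Gamma_1)=(-A/B,1/B)$.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:rat}.}
The coordinates of $(\mu,\gamma)$ are the moments of $\mu$ of positive order, the coefficients of $Tx^n$ for $n\ge1$, and the free parameters ($u_{d,n}$, or $\rho$ and the $\lambda_k$) of $U_0$ and $U_1$. Each entry of $m^\mu\cdot\gamma$ is a polynomial in these coordinates with integer coefficients. Call \emph{determined} all coordinates of $\gamma$ in the multiplicative case, and $\rho$ and the coefficients of $T$ in the additive case.

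We first use a standard argument from field theory. Give all coordinates algebraically independent complex values, and let $\mathbb M$ be the field generated by the entries of $m^\mu\cdot\gamma$. An automorphism of $\C$ that fixes $\mathbb M$, applied to each coordinate, yields a pair $(\mu',\gamma')$ with the same entries. By Corollary \ref{cor:rigid}, it fixes every determined coordinate. The fixed field of $\mathrm{Aut}(\C/\mathbb M)$ is $\mathbb M$, so these coordinates lie in $\mathbb M$. Fix $n$, and let $\tau_1,\dots,\tau_p$ be the determined coordinates which describe the action on polynomials of degree at most $n$. There are integer polynomials $P_l$ and $Q$ such that
\begin{equation}\label{eq:PQ}\tag{A.8}
Q(m^\mu\cdot\gamma)\,\tau_l(\gamma)=P_l(m^\mu\cdot\gamma),\qquad l=1,\dots,p,
\end{equation}
and $Q(m^\mu\cdot\gamma)\ne0$ at the chosen point. By algebraic independence, \eqref{eq:PQ} holds for all $(\mu,\gamma)$.

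Next we make the denominator nonzero at the given structure $(\mu^*,\gamma^*)$. The polynomial $(\mu,\gamma)\mapsto Q(m^\mu\cdot\gamma)$ is nonzero and has integer coefficients. Since $\mu^*$ is generic, $\gamma\mapsto Q(m^{\mu^*}\cdot\gamma)$ is not identically zero on $\mathcal G$. As $\gamma^*\mathcal G=\mathcal G$, neither is the polynomial $\beta\mapsto Q((m^{\mu^*}\cdot\gamma^*)\cdot\beta)$. Choose $\beta\in\mathcal G$ with rational coordinates at which it does not vanish, and apply \eqref{eq:PQ} to $\gamma\beta$. The entries of $m\cdot\beta$ are rational linear combinations of those of $m$. The $\tau_l(\gamma)$ are rational affine functions of the $\tau_l(\gamma\beta)$. This gives formulas of the required kind for all determined coordinates.

The parameters that admit such a formula include the observable moments. They are closed under sums, products, and inversion of a parameter that never vanishes. By the expressions in the previous proof, and $m^\mu=m\cdot\gamma^{-1}$ in the multiplicative case, they include every $\tau$ in the statement.\hfill$\square$\vspace{0.3cm}

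\noindent{\bf Proof of Corollary \ref{cor:est}.}
For $d=1$, the expectation in \eqref{eq:est} is $\E[Y_1^i\int_{-\infty}^V\chi_j'(z)\,dz]=\E[Y_1^iV^j]$. For $d=0$, the integral runs over $[V,\infty)$ and equals $-V^j$. The variables that are averaged have finite variance. The central limit theorem and the delta method give the result.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Proposition \ref{prop:ex}.}
(i) Take $c<1$ close to $1$. Let $(\tilde M_0,\tilde G)$ be normal with the same mean as $(M_0,G)$ and
$$\Var(\tilde M_0)=\Var(M_0),\quad\Cov(\tilde M_0,\tilde G)=\Cov(M_0,G)/c,\quad\Var(\tilde G)=\Var(G)/c.$$
Put $\tilde M_1=\tilde M_0+\tilde G$. Form $\tilde Y_d$ by adding an independent centered normal shock with variance $\Var(Y_d)-\Var(\tilde M_d)>0$. Let $\eta$ be an independent normal variable with mean $(1-c)\E[G]$ and variance $(1-c)\Var(G)$. Then $(\tilde Y_d,c\tilde G+\eta)$ has the same normal law as $(Y_d,G)$. Take $(A,B)$ independent of all these variables and set $(\tilde A,\tilde B)=(A+B\eta,cB)$. The new structure has the same laws of $(Y_d,V)$, and $\Var(\tilde G)\ne\Var(G)$.

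(ii) We use formal power series. Let a structure marked by tildes generate the same data. Put $S=T\tilde T^{-1}$ and $\alpha_d=\alpha+d$, and let $\E_\theta[\,\cdot\,]=\E[\,\cdot\,e^{\theta G}]/\E[e^{\theta G}]$. Computing $\E[e^{tY_d}(\tilde T^{-1}p)(V)]/\E[e^{tY_d}]$ in both structures gives
$$\E[e^{t\tilde M_d}p(\tilde G)]/\E[e^{t\tilde M_d}]=\E_{\alpha_dt}[(Sp)(G)].$$
Let $c_n(\theta)$ be the cumulants of the moment sequence $(\E_\theta[(Sx^k)(G)])_{k\ge0}$, and let $J(\theta,s)=\sum_{n\ge0}c_{n+1}(\theta)s^n/n!$. Then
$$J(\alpha_dt,s)=\partial_s\log\E[e^{t\tilde M_d+s\tilde G}].$$
Since $\tilde M_1=\tilde M_0+\tilde G$, we have $J(\alpha_1t,s)=J(\alpha_0t,s+t)$. So $H(\theta,v)=J(\theta,v-\theta)$ satisfies $H(\alpha_1t,v)=H(\alpha_0t,v)$. As $|\alpha_0|\ne|\alpha_1|$, the series $H$ does not depend on $\theta$, and $J(\theta,s)=J(0,\theta+s)$. Thus $c_2=c_1'$, and $c_1$ is the derivative of the cumulant series of $\tilde G$.

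Write $Sx=a+bx$ with $b\ne0$, and $Sx^2=e_0+e_1x+e_2x^2$. Then $c_1=a+b\psi'$ and $c_2+c_1^2=e_0+e_1\psi'+e_2(\psi''+\psi'^2)$. Therefore
$$(b-e_2)\psi''=(e_2-b^2)\psi'^2+(e_1-2ab)\psi'+e_0-a^2.$$
The hypothesis forces $e_2=b$. It also implies that $\psi'$ is not constant, so $e_2=b^2$ and $b=1$. Since $\E[\tilde G]=\E[Y_1]-\E[Y_0]=\E[G]$, we have $a=0$. Thus $\tilde G$ has the cumulants of $G$, and hence its law.\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Proposition \ref{prop:three}.}
Take $N\ge2$. Let $\nu$ be the moment functional of $(M_0,M_1)$, and let $p_n(y_0,y_1)=\E[(A+By_1-\kappa By_0)^n]$. The coefficients of $p_n$, one for each monomial of degree at most $n$, are fixed nonzero multiples of the moments of order $n$ of $(A,B,\kappa B)$. We keep the law of the shocks. It is then enough to find new laws for which
\begin{equation}\label{eq:match}\tag{A.9}
\tilde\nu(y_d^i\,\tilde p_n)=\nu(y_d^i\,p_n),\qquad d=0,1,\quad i+n\le N.
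\end{equation}
Set $\tilde\nu_{11}=\nu_{11}+t$. Leave unchanged all $\nu_{i0}$ and $\nu_{0i}$, and $\nu_{ii}$ for $i\ge2$. This settles $n=0$.

At stage $n\ge1$, the $\tilde\nu_{ij}$ of order at most $N$ with $\min(i,j)<n$ or $i=j$ have been chosen. The equations with $i\le n$ involve only these moments and are linear in $\tilde p_n$. Counting $i=0$ once, they have full row rank at $t=0$, because $\nu(q^2)>0$ for every real polynomial $q\ne0$. For small $t$ they have a solution $\tilde p_n$ that is continuous in $t$ and equals $p_n$ at $t=0$. Each equation with $i>n$ contains one new moment, $\tilde\nu_{in}$ if $d=0$ and $\tilde\nu_{ni}$ if $d=1$. Its coefficient is close to $\E[B^n]$ or $\E[(-\kappa B)^n]$, which are not zero. We thus solve \eqref{eq:match} with moments that tend to the original ones as $t\to0$.

These moments belong to probability laws. Indeed, let a law $P$ have a density and finite moments. The map that sends a bounded function $\phi$ to the moments of order $0$ to $N$ of $\phi P$ is onto, since no nonzero polynomial vanishes $P$-a.s. It has a linear right inverse. Every small change in the moments of order $1$ to $N$ is therefore attained by a law $(1+\phi)P$ with $\sup|\phi|<1$. In the resulting structure, the variance of $M_1-M_0$ has changed by $-2t$.\hfill$\square$\vspace{0.3cm}

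\noindent{\bf Proof of Theorem \ref{thm:post}.}
In every structure, $(M_0,M_1)$, $(\Gamma_0,\Gamma_1)$ and $(\xi_0,\xi_1)$ are mutually independent. By Theorem \ref{thm:mult}, every structure that generates the data has the stated form. Conversely, every coupling of the shocks gives the same laws of $(Y_d,V)$, and hence the same data. If one shock is degenerate, there is only one coupling. Otherwise, the independent and comonotone couplings give different values of $\E[\xi_0\xi_1]$. They then give different values of $\E[Y_0Y_1]=\E[M_0M_1]\E[\xi_0\xi_1]$, because $\E[M_0M_1]\ne0$ by (G1).\hfill$\square$\vspace{0.3cm}

\noindent{\bf Proof of Theorem \ref{thm:postadd}.}
Let $\eta=\xi_1-\xi_0$. Under either restriction, $\eta$ is independent of $(Y_0,G,\Gamma_0,\Gamma_1,Z)$, and
$$Y_1=\kappa Y_0+G+\eta,\qquad\mathrm{EPR}=\mathrm{EAR}+\eta.$$
The cumulants of $\eta$ are those of $Y_1$ minus those of $\kappa Y_0+G$. They are identified by Theorem \ref{thm:add}, and they determine $F_\eta$ by (G2). The law of $(Y_0,G,\Gamma_0,\Gamma_1,Z,\eta)$ is thus identified.\hfill$\square$

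\end{document}
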